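# Two-sided and uniform error bounds for monotone affine variational inequalities

Claude

*Autonomous unpublished manuscript*

The distance from an arbitrary point to the solution set of a solvable monotone affine variational inequality is bounded above and below by multiples of one residual. The residual comes from a strongly convex quadratic program and a linear program. The constants depend only on the matrices involved, and not on the constant term of the affine map or the right-hand side of the constraints. A second residual, which needs the quadratic program alone, is also a two-sided global bound, with constants that depend on all the data. Neither result assumes nondegeneracy or a bounded solution set. The first extends to solvable linear complementarity problems with row sufficient matrices.

Keywords: Error bounds, variational inequalities, linear complementarity problem, circuit imbalance, sufficient matrices.

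## 1. Introduction

The subject of this paper is the affine variational inequality: find $\bar x\in X$ with

$$(x-\bar x)^T(M\bar x+q)\ge0\quad\text{for all }x\in X:=\{x\mid Ax\ge b,\ x\ge0\},\tag{1}$$

where $M$ is $n\times n$ and $A$ is $m\times n$. The problem is monotone if $M$, which need not be symmetric, is positive semidefinite. For $m=0$ it is the linear complementarity problem (LCP). We wish to measure the distance from any $x\in\mathbb R^n$ to the solution set $\bar X$. Our model is Hoffman's bound for linear inequalities [11]. That bound is global, its residual also bounds the distance from below, and its constants depend only on the coefficient matrix. We obtain these three properties for every solvable monotone problem (1).

For a symmetric positive semidefinite matrix $B$, let

$$y=y(x)\in\arg\min_{y\in X}\ (y-x)^T(Mx+q)+\tfrac12(y-x)^TB(y-x),\qquad e:=(B-M)(y-x).\tag{2}$$

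The choice $B=M+M^T+\gamma I$, $\gamma\ge0$, gives the proximal program of Ferris and Mangasarian. For solvable monotone problems, and under conditions ensuring that $y$ exists, they proved [7, theorem 3]

$$\operatorname{dist}(x,\bar X)\le\tau(M,A,q,b)\big(t(x)+t(x)^{1/2}\big)+\|y-x\|,\qquad t(x):=\|(e,-y^Te)_+\|.\tag{3}$$

They removed the square root when some solution is nondegenerate [7, theorem 6].

For $B=I$, the quantity $\|y-x\|$ is the natural residual $r_{\rm nat}(x)$. It is a local error bound [14, 20], and in the monotone case it gives a global one after multiplication by a factor growing with $\|x\|$ [15]. For the LCP, X.-D. Luo and Tseng [13] showed that $r_{\rm nat}$ is a global bound for all solvable $q$ only if the homogeneous problem has no nonzero solution. They also determined when its constant is independent of $q$, as it is for P-matrices [1, 19]. For the general monotone LCP, Mangasarian and Shiau [17] obtained a global bound from $r_{\rm gap}+r_{\rm gap}^{1/2}$, where

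$$r_{\rm gap}(x):=\|(-Mx-q,\,-x,\,x^T(Mx+q))_+\|.$$

Mangasarian and Ren [16] replaced this by $r_{\rm nat}+r_{\rm gap}$, which they proposed as a candidate for a best residual. Criteria for a given piecewise affine residual to be a global bound are due to Gowda [9] and Dolgopolik [6].

The global bounds of [7, 16, 17] can exceed the distance by an unbounded factor on a single problem, and their constants cannot be chosen independently of $q$ (example 10). Our main result, theorem 7, removes both defects. For positive semidefinite $M$ and positive definite $B$ it gives a constant $C=C(M,A,B)$ such that

$$C^{-1}\big(\|y-x\|+\lambda(x)\big)\le\operatorname{dist}(x,\bar X)\le C\big(\|y-x\|+\lambda(x)\big)\tag{4}$$

for all $x$ and all $(q,b)$ for which (1) is solvable. The term $\lambda(x)$ is read from any solution of one linear program. We know of no earlier bound with these properties for the whole monotone class.

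Under the same assumptions, theorem 8 dispenses with the linear program if $C$ may depend on $q$ and $b$. It replaces $\lambda(x)$ by

$$\theta(x):=\big(-y^Te-y^TMy\big)_+\le t(x).\tag{5}$$

The upper bounds in both theorems have explicit constants and hold for semidefinite $B$ whenever $y$ exists. They therefore cover every case of (3). Theorem 11 locates the whole solution set of a solvable monotone problem by a linear program, and theorem 12 examines how far (4) extends beyond monotonicity.

Our method is the decomposition of the error into elementary vectors [21]. It is borrowed from proximity theory for linear programming [2, 22], in the form given by Dadush, Natura and Végh [5, section 3], whose estimates for linear programs are the model for $\lambda$. The approach of [22] has been carried over to algorithms for strictly convex and for separable convex quadratic programs in [10] and [4]. Section 2 collects the tools from this theory. The step specific to complementarity problems is lemma 5.

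Our notation is as follows. The vector $v_+$ has components $\max\{v_j,0\}$, and $v_J$ is the subvector indexed by $J$. Norms and distances without a subscript are Euclidean. We put $k=n+m$. The partner of an index $j\in\{1,\dots,2k\}$ is $j'=j+k$ if $j\le k$, and $j'=j-k$ otherwise, and $J':=\{j'\mid j\in J\}$. On $\mathbb R^{2k}$ we use the indefinite symmetric form $\langle v,c\rangle:=\sum_jv_jc_{j'}$.

## 2. Preliminary background

Let

$$N:=\begin{bmatrix}M&-A^T\\A&0\end{bmatrix},\qquad p:=\begin{bmatrix}q\\-b\end{bmatrix},\qquad L:=\{(d,Nd)\mid d\in\mathbb R^k\}.$$

The feasible set and the solution set of the LCP with data $(N,p)$, slack variables included, are

$$F(p):=\{v\in L+(0,p)\mid v\ge0\},\qquad S(p):=\{v\in F(p)\mid\langle v,v\rangle=0\}.$$

The first part of the next statement is [7, proposition 2].

**PROPOSITION 1**

A point solves (1) if and only if it consists of the first $n$ components of an element of $S(p)$. If $y$ solves (2) and $u$ is any optimal multiplier for the constraint $Ay\ge b$, then

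$$a:=(z,w)\in S(p+f),\quad\text{where}\quad z:=(y,u),\quad f:=(e,0),\quad w:=Nz+p+f.\tag{6}$$

*Proof*

The conditions defining $S(p)$ are the optimality conditions for $\bar x$ to minimize $(M\bar x+q)^Tx$ over $X$. The gradient of the objective of (2) at $y$ is $My+q+e$, so (6) expresses the optimality conditions of (2). □

A nonzero vector in a subspace $V$ is *elementary* if its support is minimal among the nonzero vectors of $V$. Up to scaling there are finitely many such vectors. The *circuit imbalance* of $V$ (see [5]) is

$$\kappa(V):=\max\{|g_i|/|g_j|\ \mid\ g\text{ elementary in }V,\ g_j\ne0\},$$

with $\kappa(\{0\}):=1$. Throughout, $\kappa:=\kappa(L)$. This number depends only on $M$ and $A$. For integer $N$, Cramer's rule bounds it by the largest absolute subdeterminant of $[N\ \ I]$.

A sum of vectors is *conformal* if no two summands have opposite signs in any component. Each partial sum then lies componentwise between zero and the total. Every vector of $V$ is a conformal sum of elementary vectors of $V$ [21], [5, lemma 2.1]. The next three lemmas are versions of known arguments [2, 5, 18, 22], proved here in the form we need.

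**LEMMA 2**

Every $v\in V+r$ is a conformal sum $v=h+\sum_lg^l$, where the $g^l$ (possibly none) are elementary in $V$ and $\|h\|_\infty\le\kappa(V)\|r\|_1$.

*Proof*

Among the vectors of $V+r$ lying componentwise between $0$ and $v$, let $h$ have least 1-norm. A conformal decomposition of $v-h\in V$ gives the $g^l$.

To estimate $h$, put $J:=\{j\mid h_j(h_j-r_j)\le0\}$. For $j\in J$, the number $h_j$ lies between $0$ and $r_j$. Write $h-r$ as a conformal sum of elementary vectors, and let $g$ be one of them. If $g_J=0$, then $g_jh_j>0$ on the support of $g$, and $h-\varepsilon g$ contradicts the choice of $h$ for small $\varepsilon>0$. Hence $g_J\neq0$ and $\|g\|_\infty\le\kappa(V)\|g_J\|_1$. Summation gives

$$\|h-r\|_\infty\le\kappa(V)\|(h-r)_J\|_1\le\kappa(V)\|r_J\|_1.$$

Thus $|h_j|\le|r_j|+\kappa(V)\|r_J\|_1\le\kappa(V)\|r\|_1$ for $j\notin J$, while $|h_j|\le|r_j|$ for $j\in J$. □

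**LEMMA 3**

Let $\ell$ be linear and let $P(r):=\arg\min\{\ell(v)\mid v\in V+r,\ v\ge0\}$. If $v\in P(r)$ and $P(\tilde r)\ne\emptyset$, then

$$\operatorname{dist}_\infty(v,P(\tilde r))\le\kappa(V)\|\tilde r-r\|_1.$$

*Proof*

Take $\tilde v\in P(\tilde r)$. Lemma 2 gives a conformal sum $\tilde v-v=h+g$ with $g\in V$ and $\|h\|_\infty\le\kappa(V)\|\tilde r-r\|_1$. Both $v+g$ and $v+h$ lie between $v$ and $\tilde v$, so they are nonnegative. Optimality of $v$ gives $\ell(g)\ge0$. Therefore $v+h=\tilde v-g$ belongs to $P(\tilde r)$. □

For nonnegative $a,c\in\mathbb R^{2k}$ define

$$\lambda(a,c):=\sum_{j:\ c_{j'}>0}a_j.\tag{7}$$

This is the amount that must be removed from $a$ to make it complementary to $c$. One linear program minimizes it over $F(p)$ up to a factor independent of $p$.

**LEMMA 4**

Let $a\ge0$ and $\langle a,a\rangle=0$, and let $c$ minimize $\langle a,\cdot\rangle$ over $F(p)$. Then $\lambda(a,c)\le k\kappa\,\lambda(a,\tilde c)$ for every $\tilde c\in F(p)$.

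*Proof*

At most $k$ components of $a$ are positive. It therefore suffices to show that $a_j\le\kappa\lambda(a,\tilde c)$ whenever $c_{j'}>0$. This is clear if $\tilde c_{j'}>0$.

If $\tilde c_{j'}=0$, a conformal decomposition of $\tilde c-c\in L$ contains an elementary $g$ with $g_{j'}<0$. Since $c+g\in F(p)$, we have $\langle a,g\rangle\ge0$. Also, $g_{i'}>0$ implies $\tilde c_{i'}>0$. Hence

$$a_j|g_{j'}|\le\sum_{i:\ g_{i'}>0}a_ig_{i'}\le\kappa|g_{j'}|\,\lambda(a,\tilde c).\qquad\square$$

Finally, $N$ is a *$P_*$-matrix* [12] if there is a $\nu\ge0$ such that

$$\sum_id_i(Nd)_i+\nu\sum_i\big(d_i(Nd)_i\big)_+\ge0\quad\text{for all }d\in\mathbb R^k.\tag{8}$$

If $M$ is positive semidefinite, then (8) holds with $\nu=0$. The $P_*$-matrices are exactly the sufficient matrices [23], and they include the P-matrices.

## 3. Error bounds for the monotone problem

We begin by describing the part of the error that the perturbation $f$ in (6) does not control.

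**LEMMA 5**

Let $N$ be a $P_*$-matrix, let $S(p)\ne\emptyset$, and let $a\in S(p+f)$ for some $f\in\mathbb R^k$. Let $s$ be a point of $S(p)$ nearest to $a$ in the 1-norm. Then there is a conformal sum

$$s-a=h+\sum_lg^l,\qquad\|h\|_\infty\le\kappa\|f\|_1,\tag{9}$$

in which each $g=g^l$ is elementary in $L$ and has the following properties:

(i) $\langle g,g\rangle=0$ and $\langle g,s\rangle<0\le\langle g,a\rangle$.

(ii) For every $c\in F(p)$ there is an index $j$ with $g_j<0<c_{j'}$.

*Proof*

Since $s-a\in L-(0,f)$, lemma 2 gives (9). Fix $g=g^l$. By conformality, $g_j>0$ implies $s_j>0$, and $g_j<0$ implies $a_j>0$. Both $s$ and $a$ are complementary, so $g_jg_{j'}\le0$ and $g_js_{j'}\le0$ for all $j$. Applying (8) to $g$, we obtain

$$g_jg_{j'}=0,\qquad g_js_{j'}\le0\qquad\text{for all }j.\tag{10}$$

The vectors $s-g$ and $a+g$ lie between $a$ and $s$ and are nonnegative. If every product $g_js_{j'}$ vanished, then $s-g$ would be a point of $S(p)$ nearer to $a$ than $s$. Hence at least one product is negative, and $\langle g,s\rangle<0$. Moreover, $0\le\langle a+g,a+g\rangle=2\langle g,a\rangle$. This proves (i).

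Suppose that (ii) fails for some $c$, so that $g_jc_{j'}\ge0$ for all $j$. Then $v:=s-c\in L$ satisfies $g_jv_{j'}\le0$ for all $j$, with at least one strict inequality. By (10),

$$(\alpha g+v)_j(\alpha g+v)_{j'}=\alpha(g_jv_{j'}+g_{j'}v_j)+v_jv_{j'}.$$

As $\alpha\to\infty$, all these products are bounded above and at least one tends to $-\infty$. Since $\alpha g+v\in L$, this contradicts (8). □

For the lower bounds we must control the multiplier $u$ by the error in $x$ alone.

**LEMMA 6**

Let $M$ be arbitrary and let $B$ be positive definite. There is a constant $C_0=C_0(M,A,B)$ with the following property. For all $q,b,x$, every $\bar x\in\bar X$ and every $a$ as in (6), some $s\in S(p)$ satisfies

$$\|y-x\|+\|a-s\|_1\le C_0\|x-\bar x\|.$$

*Proof*

Adding the inequalities $(\bar x-y)^T(Mx+q+B(y-x))\ge0$ and $(y-\bar x)^T(M\bar x+q)\ge0$ gives

$$(y-\bar x)^TB(y-\bar x)\le(y-\bar x)^T(B-M)(x-\bar x).$$

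Thus $\|y-\bar x\|\le\|B^{-1}\|\,\|B-M\|\,\|x-\bar x\|$. Put $\varphi:=My+q+e$ and $\bar\varphi:=M\bar x+q$. Then $\|y-x\|$, $\|e\|$ and $\|\varphi-\bar\varphi\|$ are bounded by multiples of $\|x-\bar x\|$ that depend only on $M$ and $B$.

The pair $(u,\varphi-A^Tu)$ solves

$$\max_{u,v}\{b^Tu\mid A^Tu+v=\varphi,\ (u,v)\ge0\},$$

which is the dual of $\min_{\xi\in X}\varphi^T\xi$. The dual with $\bar\varphi$ in place of $\varphi$ is also solvable, because $\bar x$ solves its primal. Lemma 3, with $V=\ker[A^T\ \ I]$, gives an optimal $\bar u$ for it such that

$$\|u-\bar u\|_\infty\le\kappa(V)\|\varphi-\bar\varphi\|_1.$$

Let $\bar z:=(\bar x,\bar u)$. Complementary slackness gives $s:=(\bar z,N\bar z+p)\in S(p)$. The estimate follows from $a-s=(z-\bar z,\ N(z-\bar z)+f)$. □

We can now define the residual in (4). With $a$ as in (6), let

$$\lambda(x):=\lambda(a,c),\qquad c\in\arg\min_{c\in F(p)}\langle a,c\rangle.\tag{11}$$

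If (1) is solvable, this linear program is feasible and its objective is nonnegative, so $c$ exists. Up to a constant in the objective, the program is

$$\min_{\xi,\upsilon}\{((M+M^T)y+q+e)^T\xi-b^T\upsilon\mid M\xi-A^T\upsilon+q\ge0,\ A\xi\ge b,\ (\xi,\upsilon)\ge0\}.$$

Apart from the term $e$, this is the linearization used for finite termination in [7, theorem 7], taken at $y$. The results below hold for every choice of $y$, $u$ and $c$.

**THEOREM 7**

(*Uniform two-sided error bound*)

Let $M$ be positive semidefinite or, more generally, let $N$ be a $P_*$-matrix.

(a) Let (1) be solvable, let $x\in\mathbb R^n$, let $y$ solve (2), and let $a$ be as in (6). Then for every $c\in F(p)$,

$$\operatorname{dist}_\infty(x,\bar X)\le\|y-x\|_\infty+\kappa\big(\|e\|_1+\lambda(a,c)\big).\tag{12}$$

(b) If $B$ is positive definite, there is a constant $C$, depending only on $M$, $A$ and $B$, such that

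$$C^{-1}\big(\|y-x\|+\lambda(x)\big)\le\operatorname{dist}(x,\bar X)\le C\big(\|y-x\|+\lambda(x)\big)$$

for all $x\in\mathbb R^n$ and all $(q,b)$ for which (1) is solvable.

*Proof*

(a) Apply lemma 5 and let $J:=\{j\mid c_{j'}>0\}$. By property (ii), each $g^l$ has a negative component in $J$. Since $g^l$ is elementary,

$$\|g^l\|_\infty\le\kappa\sum_{j\in J}(-g^l_j)_+.$$

Conformality gives $\sum_l(-g^l_j)_+\le(a_j-s_j)_+\le a_j$ for each $j$. Therefore

$$\|s-a\|_\infty\le\|h\|_\infty+\sum_l\|g^l\|_\infty\le\kappa\|e\|_1+\kappa\lambda(a,c).$$

The first $n$ components of $a$ form $y$, and those of $s$ form a point of $\bar X$. This proves (12).

(b) The right inequality follows from (12) and $e=(B-M)(y-x)$. For the left inequality, let $\bar x\in\bar X$ be nearest to $x$ and take $s$ from lemma 6. Since $s_{j'}>0$ implies $s_j=0$, we have $\lambda(a,s)\le\|a-s\|_1$. Lemma 4 now gives

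$$\|y-x\|+\lambda(x)\le\|y-x\|+k\kappa\|a-s\|_1\le k\kappa C_0\operatorname{dist}(x,\bar X).\qquad\square$$

*Remark*

Equality occurs in (12) for every value $K\ge1$ of $\kappa$. Take $n=1$, $m=0$, $M=1/K$, $q=0$, $B=1$, $x=1$ and $c=0$. Then $\kappa=K$, $|y-x|=1/K$, $|e|=(1-1/K)/K$ and $\lambda(a,c)=0$, so both sides equal $1$.

We turn to the residual (5), which needs no more computation than (3). Define

$$\delta:=\min\{|p^Td|\ \mid\ (d,Nd)\text{ elementary in }L,\ d^TNd=0,\ \|d\|_\infty=1,\ p^Td\ne0\}$$

and $\beta:=\|p\|_1/\delta$. The minimum is over a finite set, so $\delta>0$. If the set is empty, we put $\delta=\infty$ and $1/\delta=\beta=0$.

For positive semidefinite $M$, the equation $d^TNd=0$ is equivalent to $(N+N^T)d=0$. Hence $L_0:=\{g\in L\mid\langle g,g\rangle=0\}$ is a subspace, and for every $\tilde p\in\mathbb R^k$,

$$\langle g,v\rangle=\tilde p^Td\qquad\text{whenever }g=(d,Nd)\in L_0\text{ and }v\in L+(0,\tilde p).\tag{13}$$

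**THEOREM 8**

(*Two-sided error bound from the quadratic program alone*)

Let $M$ be positive semidefinite and let (1) be solvable.

(a) If $x\in\mathbb R^n$ and $y$ solves (2), then

$$\operatorname{dist}_\infty(x,\bar X)\le\|y-x\|_\infty+\kappa(1+\beta+\beta^2)\|e\|_1+\theta(x)/\delta.\tag{14}$$

If also $\|e\|_1<\delta$, then $\operatorname{dist}_\infty(x,\bar X)\le\|y-x\|_\infty+\kappa\|e\|_1$.

(b) If $B$ is positive definite, there is a constant $C=C(M,A,B,q,b)$ such that for all $x\in\mathbb R^n$,

$$C^{-1}\big(\|y-x\|+\theta(x)\big)\le\operatorname{dist}(x,\bar X)\le C\big(\|y-x\|+\theta(x)\big).$$

*Proof*

From (6) we have $0=z^Tw=y^TMy+p^Tz+y^Te$. Hence

$$\theta(x)=(p^Tz)_+.\tag{15}$$

(a) Apply lemma 5. Write $s=(\bar z,\bar w)$ and $g^l=(d^l,Nd^l)$, and let $h^z$ consist of the first $k$ components of $h$. If (9) contains no $g^l$, then $\|\bar z-z\|_\infty\le\kappa\|e\|_1$ and both assertions hold.

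Otherwise, property (i) and (13) give $p^Td^l<0\le(p+f)^Td^l$. Thus $\delta$ is finite and

$$\delta\|d^l\|_\infty\le-p^Td^l\le f^Td^l\le\|e\|_1\|d^l\|_\infty.\tag{16}$$

In particular $\|e\|_1\ge\delta$ in this case, which proves the second assertion.

Next we claim that $-p^T\bar z\le\kappa\|p\|_1^2$. Lemma 2 gives a conformal sum $s=\hat s+g$ with $g=(d,Nd)\in L$ and $\|\hat s\|_\infty\le\kappa\|p\|_1$. Since $0\le g\le s$, we have $\langle g,g\rangle=\langle g,s\rangle=0$. By (13), $p^Td=0$. Hence $-p^T\bar z=-p^T(\bar z-d)\le\|p\|_1\|\hat s\|_\infty$, as claimed.

Summing the first inequality of (16) and using (9) and (15), we find

$$\delta\sum_l\|d^l\|_\infty\le p^Tz-p^T\bar z+p^Th^z\le\theta(x)+\kappa\|p\|_1^2+\kappa\|p\|_1\|e\|_1.$$

Because $1\le\|e\|_1/\delta$, it follows that

$$\|\bar z-z\|_\infty\le\kappa\|e\|_1+\sum_l\|d^l\|_\infty\le\kappa(1+\beta+\beta^2)\|e\|_1+\theta(x)/\delta.$$

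This gives (14).

(b) The right inequality follows from (14). For the left one, let $\bar x\in\bar X$ be nearest to $x$ and take $s=(\bar z,\bar w)$ from lemma 6. Complementarity gives $p^T\bar z=-\bar z^TN\bar z\le0$. By (15),

$$\theta(x)\le\big(p^T(z-\bar z)\big)_+\le\|p\|_\infty\|a-s\|_1,$$

and lemma 6 completes the proof. □

*Remark*

Since $\theta(x)\le t(x)$, the square root in (3) can be dropped for degenerate problems too, after a change in the coefficients of the other two terms. The last assertion of (a) supplies an explicit constant and radius for the local bound of [14, 20] in the monotone case.

For the LCP no subproblem is needed.

**COROLLARY 9**

For a solvable monotone LCP there is a constant $C=C(M,q)$ such that $C^{-1}\rho(x)\le\operatorname{dist}(x,\bar X)\le C\rho(x)$ for all $x\in\mathbb R^n$, where

$$\rho(x):=\|\min\{x,Mx+q\}\|+(q^Tx)_+.$$

*Proof*

Take $B=I$ in theorem 8. Then $x-y=\min\{x,Mx+q\}$. By (15), $\theta(x)=(q^Ty)_+$, which differs from $(q^Tx)_+$ by at most $\|q\|\,\|y-x\|$. □

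Since $\rho$ is piecewise affine, the existence of a constant in this special case could also be checked by Gowda's criterion [9]. The next example compares the new residuals with the earlier ones.

**EXAMPLE 10**

Let

$$M=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad q=\begin{bmatrix}0\\\varepsilon\end{bmatrix},\qquad X=\mathbb R^2_+,\qquad B=M+M^T+I,$$

with $\varepsilon>0$. Then $\bar X=\{0\}$, $\kappa=1$, $\delta=\varepsilon$ and $y=(2x_1/3,\ x_2-\varepsilon)_+$. Each of the following points is at distance $\alpha>0$ from $\bar X$.

(i) At $x=(\alpha,0)$ we have $t=4\alpha^2/9$ and $r_{\rm gap}=\alpha^2$. The bounds of [7, 16, 17] overestimate the distance by an unbounded factor as $\alpha\to\infty$.

(ii) At $x=(0,-\alpha)$ we have $t=r_{\rm gap}=\alpha$. The bounds of [7, 17] overestimate it by an unbounded factor as $\alpha\to0$.

(iii) At $x=(0,\alpha)$ with $\alpha>\varepsilon$ we have $r_{\rm nat}=\|y-x\|=\varepsilon$, so neither is a global bound. Here $\lambda(x)=\theta(x)/\delta=\alpha-\varepsilon$, which is exactly the missing distance. In particular, the coefficient $1/\delta$ in (14) cannot be reduced.

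Finally, $x=(0,1)$ is at distance $1$ from $\bar X$ for every $\varepsilon>0$, and it solves the problem for $\varepsilon=0$. Consequently, no residual that vanishes at solutions and is continuous in $q$ can be an error bound for this $M$ with a constant independent of $q$. This applies to $r_{\rm nat}$, $r_{\rm gap}$, $t$, $\theta$ and their combinations above. The discontinuity of $\lambda$ is thus unavoidable in theorem 7.

In case (iii), $\|y-x\|$ is small although $x$ is far from $\bar X$. Even then, a linear program built from $y$ recovers all of $\bar X$ with an error of order $\|y-x\|$. Let $Y(x)$ be the set of $\xi$-components of the solutions of

$$\begin{aligned}\min_{\xi,\upsilon}\ \ &q^T\xi-b^T\upsilon\\ \text{subject to}\ \ &M\xi-A^T\upsilon+q+e\ge0,\quad A\xi\ge b,\quad(\xi,\upsilon)\ge0,\\&(M+M^T)(\xi-y)=0.\end{aligned}\tag{17}$$

**THEOREM 11**

(*Uniform approximation of the solution set*)

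Let $M$ be positive semidefinite, let (1) be solvable, and let $y$ solve (2). Then $Y(x)$ is nonempty, and its Hausdorff distance from $\bar X$ in the $\infty$-norm is at most $2k\,\kappa\,\kappa(L_0)\|e\|_1$.

*Proof*

Define $P(\cdot)$ as in lemma 3, with $V=L_0$ and $\ell(\zeta,\omega):=p^T\zeta$. With slack variables included, the solution set of (17) is $P(a)$. Take $s$ and $h$ from lemma 5.

The point $a$ is feasible for (17). If $g\in L_0$ and $a+g\ge0$, then (13) gives $\ell(g)=\langle g,s\rangle\ge-\langle a,s\rangle$. Thus the objective is bounded below and $P(a)\ne\emptyset$.

We next verify that $P(s)=S(p)$, which is a form of the known polyhedral description of the solution set (see [17]). If $g\in L_0$ and $s+g\ge0$, then

$$2\ell(g)=\langle s+g,s+g\rangle\ge0,$$

with equality exactly when $s+g\in S(p)$. Moreover, every $\tilde s\in S(p)$ lies in $s+L_0$, because $0\le\langle\tilde s-s,\tilde s-s\rangle=-2\langle\tilde s,s\rangle\le0$.

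Each $g^l$ in (9) belongs to $L_0$, so $P(s)=P(a+h)$. Lemma 3, applied in both directions, bounds the Hausdorff distance between $P(a)$ and $S(p)$ by

$$\kappa(L_0)\|h\|_1\le2k\,\kappa\,\kappa(L_0)\|e\|_1.$$

Projection on the first $n$ components finishes the proof. □

*Remark*

It follows that $Y(x^i)\to\bar X$ in the Hausdorff metric whenever $y(x^i)-x^i\to0$. This requires neither the nondegeneracy nor the convergence of $\{x^i\}$ assumed in [7, theorem 7]. Unlike that theorem, it does not assert finite termination.

## 4. Error bounds for nonmonotone problems

Let $J\subset\{1,\dots,2k\}$ satisfy $J\cap J'=\emptyset$, and let $R$ be the complement of $J\cup J'$. The associated *mixed problem* is to find $v$ with

$$v\in L+(0,p),\qquad v_{J'}=0,\qquad v_R\ge0,\tag{18}$$

and $v_jv_{j'}=0$ for all $j\in R$. We say that $N$ has *property* (Q) if, for all $p$ and $J$, the mixed problem is solvable whenever (18) is consistent. The case $J=\emptyset$ alone defines the usual class $Q_0$.

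Recall that $N$ is *row sufficient* [3] if the inequalities $\pi_i(N^T\pi)_i\le0$, $i=1,\dots,k$, force all these products to vanish. For such matrices the solution set need not be convex.

**THEOREM 12**

(*Range of validity of the uniform bound*)

(a) Let $N$ have property (Q). Then both conclusions of theorem 7 hold, with $\kappa$ in (12) replaced by $\kappa(1+\kappa)^k$.

(b) Every row sufficient matrix has property (Q).

(c) Let $m=0$, $B=I$ and $M\in Q_0$. Then (4) holds with one constant for all $x$ and all solvable $q$ if and only if $M$ has property (Q).

*Proof*

(a) Let $a$ be as in (6) and let $c\in F(p)$. For an index set $J$ put

$$\eta(J):=\|f\|_1+\sum_{j\notin J}a_j.$$

Start with $J=\{j\mid a_j>0,\ c_{j'}=0\}$. Then $J\cap J'=\emptyset$ and $\eta(J)=\|e\|_1+\lambda(a,c)$. As long as some $j\in J$ has $a_j\le\kappa\eta(J)$, remove it from $J$. There are at most $k$ removals, and each multiplies $\eta$ by at most $1+\kappa$. The final $J$ and $\eta=\eta(J)$ therefore satisfy

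$$\eta\le(1+\kappa)^k\big(\|e\|_1+\lambda(a,c)\big),\qquad a_j>\kappa\eta\quad(j\in J).$$

The point $c$ satisfies (18), so the mixed problem has a solution $v$. Let $\tilde a$ agree with $a$ on $J$ and vanish elsewhere. Then $v-\tilde a\in L+r$, where $r:=a-\tilde a-(0,f)$ and $\|r\|_1\le\eta$. Lemma 2 gives an $h\in L+r$ lying between $0$ and $v-\tilde a$, with $\|h\|_\infty\le\kappa\eta$.

Put $s:=\tilde a+h\in L+(0,p)$. For $j\in J$ we have $s_j>0$. For $j\notin J$, the component $s_j$ lies between $0$ and $v_j$. Hence $s_{J'}=0$ and $s_R$ is nonnegative and complementary, so $s\in S(p)$. On $J$ we have $s_j-a_j=h_j$, and off $J$ both $s_j$ and $a_j$ lie in $[0,\kappa\eta]$. Thus $\|s-a\|_\infty\le\kappa\eta$, which gives the upper bound. The proof of the lower bound in theorem 7 made no assumption on $N$.

(b) We adapt the argument given in [3] for $J=\emptyset$. The quadratic function $\frac12\langle v,v\rangle$ is nonnegative on the polyhedron (18). If this polyhedron is nonempty, the Frank–Wolfe theorem [8] provides a minimizer $v$. The optimality conditions give $\sigma\in L^\perp$ (the Euclidean orthogonal complement) and $\mu$ with

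$$v_{j'}=\sigma_j+\mu_j\ \text{ for all }j,\qquad\mu_J=0,\qquad\mu_R\ge0,\qquad\mu_jv_j=0\ \ (j\in R).$$

For $j\in J$ we get $\sigma_j=0$. For $j\in R$ we get

$$\sigma_j\sigma_{j'}=v_jv_{j'}+\mu_j\mu_{j'}\ge v_jv_{j'}\ge0.$$

Now $\sigma=(-N^T\pi,\pi)$ for some $\pi$, so $\pi_i(N^T\pi)_i\le0$ for all $i$. Row sufficiency makes all these products zero. Hence $v_jv_{j'}=0$ on $R$.

(c) Sufficiency is part (a). For necessity, note that $N=M$ and $p=q$, and let $v$ satisfy (18). Let $\chi=(\chi^1,\chi^2)$ be the indicator vector of $J$, and for $\alpha>0$ put

$$q^\alpha:=q+\alpha(\chi^2-M\chi^1),\qquad x:=\alpha\chi^1.$$

Then $L+(0,q^\alpha)=L+(0,q)+\alpha\chi$. For large $\alpha$ we have $v+\alpha\chi\in F(q^\alpha)$, so the LCP with data $(M,q^\alpha)$ is solvable.

For this LCP and this $x$, the vector (6) is $a=(\psi_+,(-\psi)_+)$, where $\psi:=\alpha(\chi^1-\chi^2)-q$. The supports of $\chi^1$ and $\chi^2$ are disjoint, so $\|a-\alpha\chi\|_1=\|q\|_1$. In particular $\|y-x\|\le\|q\|_1$. Since $v+\alpha\chi$ vanishes on $J'$, lemma 4 gives

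$$\lambda(x)\le k\kappa\,\lambda(a,v+\alpha\chi)\le k\kappa\sum_{j\notin J}a_j\le k\kappa\|q\|_1.$$

By (4), there are solutions $x^\alpha$ for which $x^\alpha-\alpha\chi^1$ stays bounded as $\alpha\to\infty$. With $s^\alpha:=(x^\alpha,Mx^\alpha+q^\alpha)$, the vector

$$s^\alpha-\alpha\chi=\big(x^\alpha-\alpha\chi^1,\ M(x^\alpha-\alpha\chi^1)+q\big)$$

is bounded as well. For large $\alpha$ it follows that $s^\alpha_J>0$, and hence $s^\alpha_{J'}=0$. Then $s^\alpha-\alpha\chi$ solves the mixed problem. □

## 5. Conclusion

For a solvable monotone affine variational inequality, one strongly convex quadratic program determines the distance from any point to the solution set up to a constant factor. One further linear program makes that factor independent of $q$ and $b$. The uniform bound also holds for solvable row sufficient LCPs, and with $B=I$ it holds for an LCP matrix in $Q_0$ exactly under property (Q). Our upper constant $\kappa$ for sufficient matrices is attained in examples. We do not know whether the additional factor $(1+\kappa)^k$ is needed for row sufficient matrices.
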